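# A Note on a Direct Proof for Minimax Inverse Generalized Minimum Cost Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a generalized flow, the minimax inverse problem asks for edge costs that make the flow optimal and whose largest weighted deviation from the original costs is smallest. Ohta and Shigeno proved that this deviation is the negative of the minimum cost-to-weight ratio of a residual circuit, and that binary search solves both problems for rational data. This note reproves both theorems, with the same time bound. One perturbation of the vertex potentials yields an optimal circuit and shows how to find it. The proof uses no duality theorem, no flow decomposition and no analysis of nearly optimal circuits.

**Keywords:** inverse optimization, generalized flows, minimum ratio circuits

## 1 Introduction

In inverse optimization, a feasible solution is prescribed, and the objective function must be changed as little as possible to make it optimal. Ahuja and Orlin [1, 2] studied such problems for linear programs and network flows. In particular, they reduced the minimax inverse minimum cost flow problem to the minimum mean cycle problem. Ohta and Shigeno [8] extended this reduction to networks with gains. We give a simpler proof of their two main results, the min-max relation [8, Theorem 7] and the time bound [8, Theorem 9].

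We use their model. Let $G=(V,E)$ be a directed graph with $n$ vertices, $m\ge1$ edges and no multiple edges, in which every edge $e=(v,w)$ has a reverse $\bar e=(w,v)$. We are given capacities $u:E\to\mathbb R_+$, gains $\gamma:E\to\mathbb R_{++}$ with $\gamma(\bar e)=1/\gamma(e)$, demands $b:V\to\mathbb R$, and a cost function $c$. By a *cost function* we always mean a real function on $E$ satisfying
$$c(\bar e)=-c(e)/\gamma(e),\qquad\forall e\in E. \tag{1}$$
A function $f:E\to\mathbb R$ is *antisymmetric* if $f(\bar e)=-\gamma(e)f(e)$ for all $e$. Its *support* is $\{e\mid f(e)>0\}$, and its *excess* at $v$ is $-\sum_{(v,w)\in E}f(v,w)$. A *generalized flow* is an antisymmetric function $f\le u$ with excess $b$. For any $x:E\to\mathbb R$, write
$$x(f):=\sum_{e:\,f(e)>0}x(e)f(e).$$

Fix a generalized flow $f^0$ and weights $\tau:E\to\mathbb R_{++}$, and put $\omega=1/\tau$. A cost function $d$ is *admissible* if $d(f^0)\le d(f)$ for all generalized flows $f$. The *weighted minimax inverse generalized minimum cost flow problem* (wMIGCF) is to find an admissible $d$ minimizing
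$$\Delta(d):=\max_{e\in E}\tau(e)\,(d(e)-c(e)).$$
The case $\tau\equiv1$ is called MIGCF.

The proof of the min-max relation in [8] quotes the criterion that a feasible potential exists if and only if no circuit has negative cost. This is a form of Shostak's theorem [10], and it follows from linear programming duality and the decomposition of circulations into circuits [5]. One can also dualize the ratio problem directly, as is done for general matrices in [4, Section 2.1]. That route needs the duality theorem and the description of minimal circulations as unit-gain cycles and bicycles. For the time bound, Ohta and Shigeno sharpen the analysis of Wayne's binary search [11] by estimating the flow values on circuits, the gaps between their ratios, and a threshold for nearly tight edges [8, Lemma 8].

Here, one short argument on walks (Lemma 4) replaces both duality and decomposition, and it also constructs the optimal circuit. A single determinant bound replaces the estimates on circuits. The only outside fact needed for the min-max relation is that a feasible, bounded linear program attains its optimum.

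The perturbation in Lemma 4 is the contribution of this note, and the surrounding ingredients are known. The linear program and modified cost of Section 3 come from [8]. Labels given by extreme gains of paths are standard (see [8, Section 4]), and Wayne [11] used Bellman–Ford computations to detect circuits. Finishing a binary search by continued fractions is classical (see [9]).

Section 2 records two elementary identities. Section 3 proves the min-max relation for arbitrary real data. Section 4 proves the time bound for rational costs, gains and weights.

## 2 Preliminaries

This section fixes the terminology and verifies two standard facts.

Walks, paths and cycles are directed, and paths and cycles are simple. The gain $\gamma(P)$ of a walk $P$ is the product of its edge gains. A walk or path may consist of one vertex, in which case its gain is $1$. A cycle is *unit-gain*, *flow-generating* or *flow-absorbing* according as its gain is equal to, greater than or less than $1$. A *bicycle* is the union of a flow-generating cycle $C$, a flow-absorbing cycle $D$ and a path from $C$ to $D$. As in [8], the two cycles may overlap.

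Let $A=\{e\in E\mid f^0(e)<u(e)\}$ be the set of *residual edges*. A *residual circulation* is an antisymmetric function $g\le u-f^0$ with zero excess. Equivalently, $f^0+g$ is a generalized flow. The support of such a $g$ lies in $A$. We call $g$ a *circuit* if its support is empty, a unit-gain cycle or a bicycle.

For a cost function $d$ and a *potential* $\pi:V\to\mathbb R$, put
$$d^\pi(v,w):=d(v,w)+\pi(v)-\gamma(v,w)\pi(w).$$
Then $d^\pi$ again satisfies (1).

**Lemma 1** *For every cost function $d$, potential $\pi$ and residual circulation $g$,*
$$d(f^0+g)-d(f^0)=d(g)=d^\pi(g).$$

**Proof.** If $f$ is antisymmetric, then $d(\bar e)f(\bar e)=d(e)f(e)$. Hence $d(f)=\frac12\sum_{e\in E}d(e)f(e)$, which is linear in $f$. This gives the first equality. Since $g$ has zero excess, it also gives
$$d^\pi(g)-d(g)=\tfrac12\sum_{(v,w)\in E}\bigl(\pi(v)g(v,w)+\pi(w)g(w,v)\bigr)=0.\qquad\square$$

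**Lemma 2** *A unit-gain cycle or bicycle in $A$ that contains no edge together with its reverse is the support of a circuit.*

**Proof.** For one of its constituent paths or cycles $R=(e_1,\dots,e_k)$, let $g_R$ be the antisymmetric function with support $R$ and $g_R(e_i)=\gamma(e_1)\cdots\gamma(e_{i-1})$. It contributes excess $-1$ at the start of $R$, excess $\gamma(R)$ at the end, and nothing elsewhere. For a unit-gain cycle $R$, take $g_R$. For a bicycle with cycles $C,D$ and path $P$, start $C$ and $D$ at the respective ends of $P$ and take
$$\frac{1}{\gamma(C)-1}\,g_C+g_P+\frac{\gamma(P)}{1-\gamma(D)}\,g_D.$$
In both cases the excess is zero, and a small positive multiple is at most $u-f^0$. $\square$

## 3 Relationship to minimum ratio circuit problems

This section relates wMIGCF to the *minimum cost-to-weight ratio circuit problem*
$$\min\{c(g)/\omega(g)\mid g\text{ is a circuit}\}, \tag{2}$$
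where the zero circuit has ratio $0$. For $\omega\equiv1$, this is the *minimum mean circuit problem*. We obtain solutions of both wMIGCF and (2) from the linear program
$$\text{(LP)}\quad\left|\begin{array}{ll}\text{Minimize}&\lambda\\ \text{subject to}&c^\pi(e)+\lambda\omega(e)\ge0,\quad\forall e\in A,\\&\lambda\ge0.\end{array}\right.$$
It is feasible (take $\pi=0$ and $\lambda$ large) and bounded, so it attains its optimal value $\hat\lambda$. An edge of $A$ is *tight* for a feasible solution if its constraint holds with equality.

**Lemma 3** *Let $(\lambda,\pi)$ be feasible for* (LP), *and let $J=\{e\in A\mid c^\pi(e)<0\}$. Define $d=c-c^\pi$ on the edges of $J$ and their reverses, and $d=c$ elsewhere. Then $d$ is admissible and $\Delta(d)\le\lambda$.*

**Proof.** The function $d$ satisfies (1), because $c$ and $c^\pi$ do. On the modified edges $d^\pi=0$, and on the others $d^\pi=c^\pi$. Thus $d^\pi\ge0$ on $A$, and $d$ is admissible by Lemma 1. The difference $d-c$ is at most $\lambda\omega$ on $J$, negative on the reverses of these edges, and zero elsewhere. $\square$

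The next lemma is the main step.

**Lemma 4** *If $(\hat\lambda,\pi)$ is optimal for* (LP) *and $\hat\lambda>0$, then its set $F$ of tight edges contains a unit-gain cycle or a bicycle.*

**Proof.** First, the tight edges of *every* optimal solution contain a cycle. Suppose they do not. As long as tight edges remain, some vertex has a tight leaving edge and no tight entering edge. Raising its potential slightly preserves feasibility and shrinks the tight set. Once no edge is tight, $\hat\lambda$ can be lowered, a contradiction.

Now define $\alpha,\beta:V\to[0,1]$ by
$$\begin{aligned}\alpha(v)&:=\inf\{1/\gamma(P)\mid P\text{ is a walk in }F\text{ ending at }v\},\\ \beta(v)&:=\inf\{\gamma(P)\mid P\text{ is a walk in }F\text{ starting at }v\}.\end{aligned}$$
Extending walks by one edge shows that
$$\alpha(v)-\gamma(v,w)\alpha(w)\ge0,\qquad\gamma(v,w)\beta(w)-\beta(v)\ge0,\qquad\forall(v,w)\in F. \tag{3}$$
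Replacing $\pi$ by $\pi+\varepsilon(\alpha-\beta)$ adds $\varepsilon$ times the sum of these two expressions to $c^\pi(v,w)$. For small $\varepsilon>0$ we therefore obtain another optimal solution. Its tight set $F'$ consists of the edges of $F$ on which both expressions vanish.

By the first paragraph, $F'$ contains a cycle $Z$. If $\gamma(Z)=1$, we are done. Otherwise, following the equalities around $Z$ from a vertex $z$ gives
$$\alpha(z)=\gamma(Z)\alpha(z),\qquad\beta(z)=\gamma(Z)\beta(z),$$
so $\alpha(z)=\beta(z)=0$.

Since $\alpha(z)=0$, some walk in $F$ ending at $z$ has larger gain than every path. Deleting cycles from this walk one at a time leaves a path, so one of the deleted cycles is flow-generating. Likewise, since $\beta(z)=0$, some walk in $F$ starting at $z$ contains a flow-absorbing cycle. The first cycle reaches the second through $z$, so $F$ contains a bicycle. $\square$

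**Theorem 5** ([8, Theorem 7]) *Both wMIGCF and problem* (2) *with $\omega=1/\tau$ have optimal solutions, and their optimal values are $\hat\lambda$ and $-\hat\lambda$, respectively. In particular, the optimal value of MIGCF is the negative of that of the minimum mean circuit problem.*

**Proof.** Let $d$ be admissible and let $g$ be a circuit. Lemma 1 and $d\le c+\Delta(d)\omega$ give $0\le d(g)\le c(g)+\Delta(d)\omega(g)$. For $g\ne0$ this yields
$$-c(g)/\omega(g)\le\Delta(d). \tag{4}$$
Inequality (4) also holds for $g=0$, since by (1) the difference $d-c$ cannot be negative on both an edge and its reverse.

Take an optimal solution $(\hat\lambda,\hat\pi)$ of (LP). Lemma 3 gives an admissible $\hat d$ with $\Delta(\hat d)\le\hat\lambda$. By (4), it remains to find a circuit $\hat g$ of ratio $-\hat\lambda$.

If $\hat\lambda=0$, take $\hat g=0$. Otherwise $c^{\hat\pi}=-\hat\lambda\omega<0$ on the tight edges, so by (1) no edge is tight together with its reverse. Lemmas 4 and 2 give a circuit $\hat g\ne0$ supported on tight edges. By Lemma 1,
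$$c(\hat g)=c^{\hat\pi}(\hat g)=-\hat\lambda\,\omega(\hat g).\qquad\square$$

## 4 Algorithm

This section computes the objects in the preceding proof. Assume that the costs and gains are ratios of integers of absolute value at most $B$, where $B\ge2$, and that the weights are ratios of positive integers at most $W$. As in [8], time is counted in arithmetic operations and comparisons.

For fixed $\lambda$, the constraints of (LP) have two variables per inequality (2VPI). Let $\mathrm T_{\rm 2VPI}\ge m$ bound the time to solve such a system, with $n$ variables and at most $m$ inequalities, or to report that it is infeasible. We use three textbook facts.

- **Basic solutions** [9, Chapter 8]. A feasible, bounded linear program with constraints $Mx\ge h$ has an optimal solution obtained by setting some variables to zero and solving a nonsingular square subsystem of $Mx=h$ for the others.
- **Legendre's theorem** [6, Theorem 184]. If $|x-p/q|<1/(2q^2)$, then $p/q$ is a convergent of the continued fraction of $x$.
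- **The Bellman–Ford algorithm** [3, Section 24.1 and its exercises]. For arbitrary edge lengths, $\mathrm O(nm)$ time suffices to compute the infimum length of a walk from a source to each vertex, including the values $-\infty$, and to find a negative cycle if there is one.

**Lemma 6** *An optimal solution of* (LP) *can be found in $\mathrm O(\mathrm T_{\rm 2VPI}\cdot n\log(BW))$ time.*

**Proof.** Multiply the constraint of each edge $e$ by the denominators of $c(e)$, $\gamma(e)$ and $\omega(e)$. The system becomes integral, and each row of its matrix has at most three nonzero entries, each of absolute value at most $B^2W$. A determinant is bounded in absolute value by the product of the $\ell_1$-norms of its rows. By Cramer's rule applied to a basic optimal solution, $\hat\lambda$ is thus a fraction with denominator at most
$$Q:=(3B^2W)^{n+1}.$$

The pair $(\lambda,\pi)=(BW,0)$ is feasible, so $\hat\lambda\in[0,BW]$. For $\lambda\ge0$, the 2VPI system is feasible exactly when $\lambda\ge\hat\lambda$. Hence $\mathrm O(\log Q)$ bisection steps enclose $\hat\lambda$ in an interval $[\mathrm{LB},\mathrm{UB}]$ of length less than $1/(2Q^2)$.

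Distinct fractions with denominators at most $Q$ differ by at least $1/Q^2$, so $\hat\lambda$ is the only such fraction in the interval. By Legendre's theorem it is a convergent of $\mathrm{UB}$. Since $\mathrm{UB}$ has $\mathrm O(\log Q)$ bits, Euclid's algorithm lists its convergents in $\mathrm O(\log Q)$ operations, and this identifies $\hat\lambda$. One more 2VPI call gives $\hat\pi$. Finally, $\log Q=\mathrm O(n\log(BW))$. $\square$

**Theorem 7** ([8, Theorem 9]) *For rational data bounded by $B$ and $W$ as above, a minimum cost-to-weight ratio circuit and an optimal solution of wMIGCF can be found in $\mathrm O(\mathrm T_{\rm 2VPI}\cdot n\log(BW))$ time.*

**Proof.** Compute $(\hat\lambda,\hat\pi)$ by Lemma 6. The formula of Lemma 3 gives $\hat d$ in $\mathrm O(m)$ time. If $\hat\lambda=0$, the zero circuit is optimal. Otherwise we follow the proof of Lemma 4.

The numbers $\log\alpha(v)$ are infimum walk lengths in $F$ for the edge lengths $-\log\gamma$, measured from a new source joined to all vertices by edges of length zero. The numbers $\log\beta(v)$ are obtained in the same way, with lengths $\log\gamma$ and the edges traversed backwards. So the Bellman–Ford algorithm computes $\alpha$ and $\beta$. We run it with products in place of sums, so that no logarithm is evaluated.

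Read off $F'$ from (3), which does not require $\varepsilon$, and find a cycle $Z$ in it. If $\gamma(Z)\ne1$, choose $z$ on $Z$. Two more Bellman–Ford runs in $F$ find a flow-generating cycle among the vertices that reach $z$ and a flow-absorbing cycle among those reachable from $z$. A graph search joins them by a path.

The formula of Lemma 2, applied to $Z$ or to this bicycle, gives $\hat g$. These steps take $\mathrm O(nm)$ time, which is within the stated bound. Both $\hat d$ and $\hat g$ are optimal by the proof of Theorem 5. $\square$

The algorithm of Hochbaum and Naor [7] has $\mathrm T_{\rm 2VPI}=\mathrm O(n^2m\log n)$. With it, Theorem 7 gives the bounds stated in [8] for general networks: $\mathrm O(n^3m\log n\log B)$ for MIGCF and $\mathrm O(n^3m\log n\log(BW))$ for wMIGCF.
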